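# Estimation of analytic spectral density of non-Gaussian stationary sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibragimov found the order of the minimax $L_p[a,b]$ risk for a Gaussian stationary sequence whose spectral density has a bounded analytic continuation from $[a,b]$ to a bounded region. This order changes at $p=4$. We determine how far the Gaussian assumption can be replaced by moment and mixing conditions. Let $0<a<b<\pi$, let the moments of order $q>4$ be bounded, and let the strong mixing coefficients be $O(k^{-s})$, where $\sigma=s(1-4/q)>1$. The Gaussian rates persist for all $p$ if and only if $\sigma\ge2$. For $1<\sigma<2$ the critical exponent moves from $4$ to $4/(5-2\sigma)$, and above it the minimax risk from $T$ observations has order $T^{-1/2}(\ln T)^{3-\sigma-2/p}$. In particular, the Gaussian $L_2$ rate persists if and only if $\sigma\ge 3/2$.

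## 1. Introduction.

We observe $X_1,\dots,X_T$, a segment of a real, centred, strictly stationary sequence with spectral density $f$, and wish to recover $f$ on an interval $[a,b]$, $0<a<b<\pi$. The norms of $L_p(a,b)$ and $L_p(-\pi,\pi)$ are written $|\cdot|_p$ and $\|\cdot\|_p$.

Fix a bounded region $G\supset[a,b]$ of the complex plane and a number $M>0$. Let $F$ be the class of spectral densities whose restriction to $[a,b]$ has an analytic continuation to $G$ bounded by $M$. For Gaussian sequences Ibragimov [1] obtained the minimax rates

$$
\sqrt{\frac{\ln T}{T}}\quad(p<4),\qquad \sqrt{\frac{\ln T}{T}}(\ln\ln T)^{1/4}\quad(p=4),\qquad \frac{(\ln T)^{1-2/p}}{\sqrt T}\quad(p>4). \tag{1.1}
$$

The change at $p=4$ comes from the ends of the interval. Our definition of $F$, which does not require $f$ to agree with its continuation outside $[a,b]$, is the one used in the lower bounds of [1] for $p\ge4$.

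We replace the Gaussian assumption by

$$
(\mathbf E|X_0|^q)^{1/q}\le B,\qquad \alpha(k)\le Lk^{-s},\quad k\ge1. \tag{1.2}
$$

Here $\alpha(k)$ are the strong mixing coefficients, $B,L,s>0$ and $4<q\le\infty$. The case $q=\infty$ means $|X_0|\le B$. Put

$$
\sigma=s(1-4/q),\qquad \Delta_p(T;F)=\inf_{\hat f}\sup \mathbf E|\hat f-f|_p ,
$$

where the supremum is over all sequences satisfying (1.2) with $f\in F$, and the infimum is over all estimators.

The minimax lower bounds for time series spectra that we know of are built from Gaussian processes; see [1]–[4], and [5] for a different construction for point processes. Upper bounds for non-Gaussian sequences usually assume summable fourth cumulants [6], [7]. The usual mixing criterion for this [7] amounts to $\sigma>3$. The classical bound for fourth moments of sums [8] requires $\sigma>2$, so Gaussian behaviour is to be expected in that range. Our main concern is the range $\sigma<2$, where the answer is different.

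**Theorem 1.1.** *(i) Let $1<\sigma<2$ and $p_\sigma=4/(5-2\sigma)$. Then*

$$
\begin{aligned}
\Delta_p(T;F)&\asymp T^{-1/2}(\ln T)^{1/2}, &&1\le p\le p_\sigma,\\
\Delta_p(T;F)&\asymp T^{-1/2}(\ln T)^{3-\sigma-2/p}, &&p_\sigma\le p\le\infty .
\end{aligned}
$$

*(ii) If $\sigma\ge2$, then $\Delta_p(T;F)$ has the order (1.1) for every $1\le p\le\infty$.*

Thus the critical exponent runs through $(4/3,4)$ as $\sigma$ runs through $(1,2)$. The factor $(\ln\ln T)^{1/4}$ at the critical exponent appears only when $\sigma\ge2$.

The ends of the interval can be taken out of the problem. Fix $[a',b']\subset G\cap(0,\pi)$ with $a'<a$ and $b<b'$, and let $F^\circ$ consist of those $f\in F$ which agree with their continuation on $[a',b']$. Let $F^{\rm per}\subset F^\circ$ consist of the $2\pi$-periodic densities analytic and bounded by $M$ in a fixed strip $|\Im z|<d$ containing $G$. In the periodic Gaussian problem the rate is $\sqrt{\ln T/T}$ for all finite $p$ (see [1]). Under (1.2) a critical exponent appears here too, namely $2/(2-\sigma)$ for $\sigma<2$.

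**Theorem 1.2.** *Let $\sigma>1$ and $1\le p<\infty$, or let $1<\sigma<2$ and $p=\infty$. Then*

$$
\Delta_p(T;F^\circ)\asymp\Delta_p(T;F^{\rm per})\asymp T^{-1/2}(\ln T)^{\max\{1/2,\ (3-\sigma)/2-1/p\}} .
$$

Our examples satisfy (1.2) with the absolute regularity coefficients $\beta(k)\ge\alpha(k)$ in place of $\alpha(k)$. Both theorems therefore hold for that condition as well.

The new lower bounds come from rare stretches of coherent oscillation. Renewal constructions are a standard source of slowly mixing examples [9], [10], and uncorrelated mixing sequences with non-Gaussian behaviour of sums go back to Herrndorf [11]. The difficulty here is that such stretches create a narrow spectral peak, which analyticity forbids. We level the peak exactly by adding shorter stretches shaped as Haar functions.

Sect. 2 contains the upper bounds and Sect. 3 the lower bounds. In Sect. 4 the same constructions give losses by a power of $T$, for densities of finite smoothness and for $\sigma<1$.

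Throughout, $T$ is large, and the positive constants $c,C$ depend only on $p$ and the parameters of the class. We use the following consequence of Poisson's formula: if $m$ is a Lipschitz function with compact support, then

$$
\sup_{\ell\ge1}\Big\|\sum_j m(j/\ell)e^{ij\lambda}\Big\|_1<\infty. \tag{1.3}
$$

## 2. Proof of Theorems 1.1 and 1.2. Upper bounds.

**2.1.** Let $\sigma>1$. For a random element $U$ of a normed space write $[U]_r=(\mathbf E\|U\|^r)^{1/r}$. Suppose that $U,V$ take values in a separable Hilbert space and depend on $\{X_t,t\le j\}$ and $\{X_t,t\ge j+k\}$ respectively. By Dehling and Philipp [12, Lemma 2.2],

$$
|\mathbf E\langle U,V\rangle-\langle \mathbf EU,\mathbf EV\rangle|\le15\,\alpha(k)^{1-2/r}[U]_r[V]_r,\qquad 2<r\le\infty. \tag{2.1}
$$

In particular, the covariances $R(k)=\mathbf EX_0X_k$ satisfy $\sum|R(k)|\le C$.

Put

$$
I_T(\lambda)=\frac1{2\pi T}\Big|\sum_1^TX_te^{it\lambda}\Big|^2,\qquad \xi=\sqrt T\,(I_T-\mathbf EI_T).
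$$

We decompose $\xi$ according to the size of the lag. The letter $\ell$ will run through the powers of two not exceeding $T$. Let $S_{\ell j}(\lambda)$ be the sum of $X_te^{it\lambda}$ over the block $(j\ell,(j+1)\ell]\cap[1,T]$.

For a pair $t<t'$ with $t'-t\ge2$, take the largest $\ell$ at which the indices of their blocks differ by at least 2. The indices then differ by 2 or 3, and all pairs from these two blocks receive the same $\ell$. Assign the pairs with $t'-t\in\{0,1\}$ to $\ell=1$. We obtain

$$
\xi=\frac1\pi\Re\sum_\ell\xi_\ell,\qquad \xi_\ell=T^{-1/2}\sum_j(Y_{\ell j}-\mathbf EY_{\ell j}),\qquad Y_{\ell j}=\overline{S_{\ell j}}\sum_{d=0}^3c_{\ell jd}S_{\ell,j+d}.
$$

Here $c_{\ell jd}\in\{0,\frac12,1\}$, and $c_{\ell j0}=c_{\ell j1}=0$ for $\ell\ge2$. The frequencies of the trigonometric polynomial $\xi_\ell$ lie in $[\ell,4\ell]$ if $\ell\ge2$, and in $[0,3]$ if $\ell=1$. Let $Y^*$ denote either the real or the imaginary part of $Y$.

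The next lemma shows that the variance of $\xi_\ell$ can greatly exceed its Gaussian order $\ell$ only on a small set of frequencies.

**Lemma 2.1.** *There are functions $u_\ell\ge0$ such that*

$$
\frac1T\sum_{j,k}|\mathrm{cov}(Y^*_{\ell j}(\lambda),Y^*_{\ell k}(\lambda))|\le C\ell+u_\ell(\lambda),\qquad \|u_\ell\|_1\le C\ell^{2-\sigma}.
$$

*If $\sigma\ge2$, one can take $u_\ell=0$.*

*Proof.* For two block sums $S,S'$ of level $\ell$, Parseval's identity and the bound $\|\bar SS'\|_2\le\|S\|_\infty\|S'\|_2$ give

$$
\big[\|\bar SS'\|_2\big]_{q/2}\le C\ell^{3/2},\qquad \big[\|\bar SS'\|_\infty\big]_{q/2}\le C\ell^2 .
$$

Let each of $U,V$ be one of the functions $Y^*_{\ell j}$ or $|S_{\ell j}|^2$, and suppose that the times on which they depend are separated by at least $m\ell$. Put $g(\lambda)=\mathrm{cov}(U(\lambda),V(\lambda))$. Apply (2.1) with $r=q/2$, first in $L_2(-\pi,\pi)$ to $U\,\mathrm{sign}\,g$ and $V$, and then at a single $\lambda$. This gives

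$$
\|g\|_1\le C\ell^3(m\ell)^{-\sigma},\qquad \|g\|_\infty\le C\ell^4(m\ell)^{-\sigma}. \tag{2.2}
$$

The terms of the lemma with $|j-k|\ge5$ satisfy (2.2) with $m=|j-k|-4$. The others have sum at most $C\sum_j\mathbf E|Y_{\ell j}|^2$, which is at most $CT$ if $\ell=1$. For $\ell\ge2$ and $d=2,3$ write

$$
\mathbf E|S_{\ell j}|^2|S_{\ell,j+d}|^2=\mathbf E|S_{\ell j}|^2\,\mathbf E|S_{\ell,j+d}|^2+\mathrm{cov}(|S_{\ell j}|^2,|S_{\ell,j+d}|^2).
$$

The first term is at most $C\ell^2$, because $R$ is summable. The second satisfies (2.2) with $m=1$.

Let $u_\ell$ be $C/T$ times the sum of the absolute values of all the covariances to which (2.2) was applied. There are at most $2T/\ell$ values of $j$, and $\sum m^{-\sigma}<\infty$. Hence $\|u_\ell\|_1\le C\ell^{2-\sigma}$ and $\|u_\ell\|_\infty\le C\ell^{3-\sigma}$. For $\sigma\ge2$ the second bound lets us absorb $u_\ell$ into $C\ell$. ∎

Put $d_\ell=\ell^{1/2}+u_\ell^{1/2}$. By Lemma 2.1,

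$$
[\xi_\ell(\lambda)]_2\le Cd_\ell(\lambda),\qquad \mathbf E\|\xi_\ell\|_\infty^2\le C\ell\,\mathbf E\|\xi_\ell\|_2^2\le C\ell^2. \tag{2.3}
$$

Higher moments of $\xi_\ell$ need not exist, so we truncate. Let $H=(\ln T)^K$ with a fixed $K$, and let $\Omega_0$ be the event that $\|\xi_\ell\|_\infty\le H^3$ for all $\ell\le H$. By (2.3), $\mathbf P(\Omega_0^c)\le CH^{-4}$.

**Lemma 2.2.** *For $1\le p<\infty$, $\ell\le H$ and all $\lambda$, we have $[\mathbf 1_{\Omega_0}\xi_\ell(\lambda)]_p\le Cd_\ell(\lambda)$.*

*Proof.* We use Rio's inequality [13, Theorem 6.2 and (6.19a)]. Let $Z_j$ be real centred variables with strong mixing coefficients at most $Ck^{-s}$, $s>1$, and with $\mathbf P(|Z_j|>t)\le t^{-\nu}$, $\nu>2$. Put $v=\sum_{j,k\le n}|\mathrm{cov}(Z_j,Z_k)|$ and $\gamma=(s+1)\nu/(s+\nu)$. Then for $m\ge1$ and $x>0$,

$$
\mathbf P\Big(\Big|\sum_1^nZ_j\Big|\ge4x\Big)\le4\Big(1+\frac{x^2}{mv}\Big)^{-m/2}+\frac{Cn}m\Big(\frac mx\Big)^{\gamma}.
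$$

Take $Z_j=(Y^*_{\ell j}(\lambda)-\mathbf EY^*_{\ell j}(\lambda))/(C\ell^2)$, $m=p+1$ and $\nu=q/2$. The inequality $\gamma>2$ is then equivalent to $\sigma>1$. If $q=\infty$, take a finite $\nu$ so large that $\gamma>2$. Since $d_\ell\ge1$, Lemma 2.1 gives

$$
\mathbf P(|\xi_\ell(\lambda)|>t\,d_\ell(\lambda))\le Ct^{-p-1}+CH^{2\gamma}T^{1-\gamma/2},\qquad t\ge1 .
$$

Multiply by $pt^{p-1}$ and integrate over $1\le t\le H^3$. The result is bounded, since $H$ is a power of $\ln T$. ∎

**2.2.** Consider a partition of a subinterval of $(0,\pi)$ into intervals $J$ with $|J|\ge(\ln T)^{-3}$. Let $\chi_J$ be a real function vanishing outside $J$ whose total variation, jumps included, is at most $CW_J$, where $0<W_J\le1$. Define

$$
\mathcal N(g)=\Big(\sum_J|J|^{1-p}\Big|\int\chi_Jg\Big|^p\Big)^{1/p},\qquad 1\le p<\infty.
$$

**Lemma 2.3.** *There are numbers $\tau_J\ge0$, all zero if $\sigma\ge2$, such that $\sum_{\delta\le|J|<2\delta}\tau_J^2\le C$ for every $\delta>0$ and*

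$$
\mathbf E\mathcal N(\xi)\le C\Big(\sum_JW_J^p|J|^{1-p/2}\Big)^{1/p}+C\Big(\sum_JW_J^p|J|^{1-p(3-\sigma)/2}\tau_J^p\Big)^{1/p}+C. \tag{2.4}
$$

*Proof.* Let $\psi$ be smooth, supported in $[1/2,5]$ and equal to 1 on $[1,4]$. Put $k_\ell=(2\pi)^{-1}\sum\psi(j/\ell)e^{ij\lambda}$ for $\ell\ge2$, and $k_1=(2\pi)^{-1}\sum_0^3e^{ij\lambda}$. Then $\xi_\ell=k_\ell*\xi_\ell$, so

$$
\int\chi_J\xi_\ell=W_J\int\phi_{J\ell}\,\xi_\ell,\qquad \phi_{J\ell}(\omega)=W_J^{-1}\int\chi_J(\lambda)k_\ell(\lambda-\omega)d\lambda .
$$

By (1.3), $\|k_\ell\|_1\le C$, and for $\ell\ge2$ the kernel $k_\ell$ has a periodic primitive of $L_1$ norm at most $C/\ell$. Estimating directly and by parts, we get

$$
\sum_J|\phi_{J\ell}(\omega)|\le C,\qquad \|\phi_{J\ell}\|_1\le Cm_{J\ell},\qquad m_{J\ell}=\min(|J|,1/\ell).
$$

Put $\varepsilon_{J\ell}^2=\ell^{\sigma-2}\int|\phi_{J\ell}|u_\ell$. Then $\sum_J\varepsilon_{J\ell}^2\le C$, and by the Cauchy–Schwarz inequality

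$$
\int|\phi_{J\ell}|\,d_\ell\le C\ell^{1/2}m_{J\ell}+C\ell^{1-\sigma/2}m_{J\ell}^{1/2}\varepsilon_{J\ell}. \tag{2.5}
$$

The sum of (2.5) over $\ell$ is at most $C|J|^{1/2}+C|J|^{(\sigma-1)/2}\tau_J$, where $\tau_J=0$ for $\sigma\ge2$ and otherwise

$$
\tau_J=\sum_\ell\min\{(\ell|J|)^{1-\sigma/2},(\ell|J|)^{(1-\sigma)/2}\}\,\varepsilon_{J\ell}.
$$

For $1<\sigma<2$ the coefficients decrease geometrically on both sides of $\ell=1/|J|$. The triangle inequality in $l_2$ therefore gives the stated bound on $\sum\tau_J^2$.

By Lemma 2.2 and the inequalities of Jensen and Minkowski, $\mathbf E\mathbf 1_{\Omega_0}\mathcal N(\sum_{\ell\le H}\xi_\ell)$ is bounded by the first two terms of (2.4). Since $\mathcal N(g)\le C\|g\|_\infty$, (2.3) shows that the same levels contribute at most $CH\,\mathbf P(\Omega_0^c)^{1/2}\le C$ on $\Omega_0^c$. By (2.3) and (2.5), the levels $\ell>H$ contribute at most

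$$
C(\ln T)^6\sum_{\ell>H}(\ell^{-1/2}+\ell^{(1-\sigma)/2}),
$$

which is bounded if $K$ is large. ∎

**2.3.** We now define the estimator. It fits a polynomial to local averages of the periodogram. The partition we use is familiar from robust polynomial regression [15].

Let $\Lambda=[a,b]$ for the class $F$ and $\Lambda=[a',b']$ for $F^\circ$. Let $x\in[-1,1]$ be the affine coordinate on $\Lambda$. Put $W=1$ for $F$ and $W=1-x^2$ for $F^\circ$. In this subsection $\|\cdot\|$ is the norm of $L_p(\Lambda)$, $1<p<\infty$.

Divide $\Lambda$ into cells $J_1,\dots,J_n$ by the points $x=\cos(j\pi/n)$. With $j^*=\min(j,n+1-j)$,

$$
|J_j|\asymp j^*/n^2\asymp n^{-1}\sqrt{1-x^2}+n^{-2}\quad\text{on }J_j .
$$

Polynomials $Q$ of degree at most $N$ satisfy the Bernstein and Markov inequalities, valid also for $p=1$ (see [14, Sect. 8.4]):

$$
\|\sqrt{1-x^2}\,Q'\|\le CN\|Q\|,\qquad \|Q'\|\le CN^2\|Q\|. \tag{2.6}
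$$

Consequently, for $n\ge N$,

$$
\Big(\sum_J|J|(\mathrm{osc}_JQ)^p\Big)^{1/p}\le\Big(\sum_J|J|^p\int_J|Q'|^p\Big)^{1/p}\le \frac{CN}n\|Q\| .
$$

Let $\mathcal A$ replace a function by its averages over the cells. If $n$ is a large fixed multiple of $N$, the last inequality yields

$$
\|Q\|\le2\|\mathcal AQ\|,\qquad \sup_J|Q|\le C|J|^{-1/p}\|Q\|. \tag{2.7}
$$

The region $G$ contains an ellipse with foci at the ends of $\Lambda$. Hence for some $N\asymp\ln T$ there is a polynomial $Q^*$ of degree at most $N$ with $\sup_\Lambda|Wf-Q^*|\le C/T$. Let $\hat Q$ minimize $\|\mathcal A(Q-WI_T)\|$ over polynomials of degree at most $N$, and put $\hat f=\hat Q/W$ on $[a,b]$. By (2.7),

$$
\|\hat Q-Q^*\|\le4\|\mathcal A(WI_T-Q^*)\|.
$$

Take $\chi_J=W\mathbf 1_J$. Its Fourier coefficients are $O(1/|k|)$, while those of $\mathbf EI_T-f$ are $O(|kR(k)|/T)$. Thus $|\int\chi_J(\mathbf EI_T-f)|\le C/T$, and

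$$
\mathbf E\|\hat Q-Q^*\|\le4T^{-1/2}\,\mathbf E\mathcal N(\xi)+CN^2/T.
$$

It remains to evaluate (2.4).

*The class $F$.* Here $W_J=1$. The first term of (2.4) has the order of

$$
\Gamma_p(N)=N^{1-2/p}\Big(\sum_{j\le N}j^{1-p/2}\Big)^{1/p}, \tag{2.8}
$$

and $T^{-1/2}\Gamma_p(N)$ has the order (1.1). This settles $\sigma\ge2$.

Let $\sigma<2$. Group the cells by the condition $m\le j^*<2m$, $m=1,2,4,\dots$ A group has at most $2m$ cells, of lengths $\asymp m/N^2$. By Hölder's inequality, $(\sum\tau_J^p)^{1/p}\le Cm^{(1/p-1/2)_+}$ within the group. The second term of (2.4) is therefore at most

$$
CN^{3-\sigma-2/p}\sum_mm^{\varkappa},\qquad \varkappa=\Big(\frac1p-\frac12\Big)_++\frac1p-\frac{3-\sigma}2 . \tag{2.9}
$$

If $p\ge2$, then $\varkappa\le\sigma/2-1<0$. If $p_\sigma\le p<2$, then $\varkappa\le(1-\sigma)/2<0$. So for $p\ge p_\sigma$ the sum is bounded, and also $\Gamma_p(N)\le CN^{3-\sigma-2/p}$. This is the required bound.

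*The class $F^\circ$.* Here $W_{J_j}=(j^*/n)^2$. The first term of (2.4) is $O(N^{1/2})$. The summands in (2.9) acquire the factor $(m/n)^2$, and since $\varkappa>-1$ the largest $m$ dominates. For $p\ge2$ the second term is thus $O(N^{(3-\sigma)/2-1/p})$, as required.

The remaining small values of $p$ follow from Hölder's inequality. For $p=\infty$, use the estimator for a fixed finite $p$ above the critical exponent and apply the second inequality of (2.7) to $\hat Q-Q^*$. This costs a factor $CN^{2/p}$ for $F$. For $F^\circ$ it costs $CN^{1/p}$, since the cells meeting $[a,b]$ have length at least $c/N$. As $F^{\rm per}\subset F^\circ$, all the upper bounds are proved.

## 3. Lower bounds.

**3.1.** We build stationary sequences by joining independent finite words $w=(w_1,\dots,w_n)$ of real numbers. Write $n=n(w)$ for the length and $\hat w(\lambda)=\sum w_te^{it\lambda}$.

Let $\mu$ be a measure on words, invariant under $w\mapsto-w$, with $\int n\,d\mu=1$ and $\int\sum w_t^2\,d\mu<\infty$. Denote its total mass by $|\mu|$. Choose the word covering time 0, together with the position of time 0 in it, according to $\mu(dw)$ times the counting measure on $\{1,\dots,n(w)\}$. Continue in both directions by independent words of law $\mu/|\mu|$.

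This is the usual stationary regenerative sequence. By symmetry it is centred, and only pairs of letters from the same word contribute to its covariances. Therefore

$$
f(\lambda)=\frac1{2\pi}\int|\hat w(\lambda)|^2d\mu,\qquad \mathbf E|X_0|^q=\int\sum_t|w_t|^q\,d\mu\quad(q<\infty). \tag{3.1}
$$

We need a mixing bound which is uniform in $\mu$.

**Lemma 3.1.** *Let $s>0$ and $\delta=\int_{n\ge2}n^{1+s}d\mu\le1/4$. Then $\beta(k)\le C\delta k^{-s}$.*

*Proof.* We have $3/4\le|\mu|\le1$. Put $\nu_j=\mu(n>j)/|\mu|$ and $\nu(z)=\sum_{j\ge0}\nu_jz^j$. Then

$$
\nu_0=1,\qquad \nu(1)=1/|\mu|,\qquad \sum_{j\ge1}(1+j)^s\nu_j\le2\delta .
$$

Power series with the norm $\sum(1+j)^s|c_j|$ form a Banach algebra, so $1/\nu-1$ has norm at most $4\delta$.

Let $y_j$ be the probability that a word begins at time $j$, given that one begins at time 0. The renewal equation gives $(1-z)\sum y_jz^j=1/\nu(z)$. Hence $\big|y_j-|\mu|\big|\le4\delta(1+j)^{-s}$.

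Call the time elapsed since the beginning of the current word the age. If a word begins at 0, the age at time $j$ equals $i\le j$ with probability $y_{j-i}\nu_i$. The stationary probability is $|\mu|\nu_i$. Since $1+j\le(1+i)(1+j-i)$, the total variation distance between these laws is at most

$$
\sum_{i\le j}\nu_i\big|y_{j-i}-|\mu|\big|+\sum_{i>j}\nu_i\le C\delta(1+j)^{-s}.
$$

Given the age, the law of $(X_t)_{t\ge j}$ is the same in both cases, so the same bound holds for the laws of $(X_t)_{t\ge j}$.

Now condition the stationary sequence on all words beginning at times $\le0$, with their positions. The next word begins at time $1+i$ with probability $|\mu|\nu_i$. Hence

$$
\beta(k)\le C\delta\sum_{i<k}\nu_i(k-i)^{-s}+\sum_{i\ge k}\nu_i\le C\delta k^{-s}. \qquad ∎
$$

**3.2.** The next lemma is the main construction. Put $A=\min(B,\sqrt M)$ and fix an integer $k>s$.

**Lemma 3.2.** *Let $\sigma>1$, and let $\ell_0\ge2$ be a power of two with $\ell_0^{1+s}\le T$. Let $h$ be a smooth, real, even, $2\pi$-periodic function with*

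$$
\|h\|_1\le\ell_0^{-1},\qquad \|h^{(k)}\|_1\le\ell_0^{k-1}. \tag{3.2}
$$

*There is $c>0$, independent of $h,\ell_0,T$, with the following property. For $0\le v\le c\,\ell_0^{(3-\sigma)/2}T^{-1/2}$ there are two stationary sequences such that:*

1. *both satisfy (1.2), with $\beta$ in place of $\alpha$;*
2. *their spectral densities are a constant $f_0\le M/2$ and $f_1=f_0+vh$;*
3. *the laws of $X_1,\dots,X_T$ are at total variation distance at most $1/2$.*

*Proof.* Let $e_n^+=(1,\dots,1)$ have length $n$. For even $n$ let $e_n^-$ consist of $n/2$ ones followed by $n/2$ minus ones. Put $D_n^\pm=|\hat e_n^\pm|^2$. The parallelogram law gives $D_n^++D_n^-=4D_{n/2}^+$. Hence, for every power of two $\ell$,

$$
\frac{D_\ell^+(\lambda)}{\ell^2}+\sum_{n=2,4,8,\dots,\ell}\frac{D_n^-(\lambda)}{n^2}\equiv1. \tag{3.3}
$$

*Representation of $h$.* Let $\varphi$ be smooth and even, equal to 1 on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Let $V_\ell$ multiply the $j$th Fourier coefficient by $\varphi(j/\ell)$. Then $h=\sum h_\ell$ over $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, where $h_{\ell_0}=V_{\ell_0}h$ and otherwise $h_\ell=V_\ell h-V_{\ell/2}h$. The degree of $h_\ell$ is at most $\ell/2$. By (1.3) and (3.2), $\|h_\ell\|_1\le C\ell_0^{-1}(\ell_0/\ell)^k$.

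Convolution with $\ell^{-2}D_\ell^+$ multiplies the $j$th coefficient by $2\pi\ell^{-1}(1-|j|/\ell)_+$. Apply (1.3) to a function equal to $(1-|x|)^{-1}$ on $[-\frac12,\frac12]$. We obtain real even functions $g_\ell$ with

$$
h=\sum_\ell\ell^{-2}D_\ell^+*g_\ell,\qquad \|g_\ell\|_1\le C(\ell_0/\ell)^{k-1}. \tag{3.4}
$$

*The two measures.* Put $A_n=An^{s/q}$ and $\eta=c_1\ell_0^{1-s+2s/q}$, with a small constant $c_1$. For each $\ell$ take the patterns $e_\ell^+$ and $e_2^-,e_4^-,\dots,e_\ell^-$ which occur in (3.3). For each such pattern $e$, of length $n$, include in $\mu_0$ the words

$$
w_t=A_ne_t\cos(\omega t+\phi),\quad 1\le t\le n,\qquad\text{with measure}\quad \frac{4\pi\eta}{n^2A_n^2}\,|g_\ell(\omega)|\,d\omega\,\frac{d\phi}{2\pi},
$$

where $\omega,\phi\in[-\pi,\pi]$. We regard $(\ell,e,\omega,\phi)$ as a label carried by the word.

Let $\mathcal B$ be the set of words with patterns $e_\ell^+$. The measure $\mu_1$ is defined in the same way, with the additional factor $1+\varepsilon\,\mathrm{sign}\,g_\ell(\omega)$ on $\mathcal B$, where

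$$
\varepsilon=v/\eta\le(c/c_1)\,\ell_0^{(1+s)/2}T^{-1/2}\le c/c_1\le1. \tag{3.5}
$$

Both measures give mass $1/4$ to each of the one-letter words $\pm A$. In each measure the mass of the one-letter word $0$ is chosen so that $\int n\,d\mu_i=1$.

*Moments and mixing.* Since $0<s-1-2s/q<k-1$, both measures satisfy

$$
\delta\le C\eta\sum_\ell\|g_\ell\|_1\,\ell^{s-1-2s/q}\le Cc_1 .
$$

Fix $c_1$ so small that $\delta\le1/4$ and Lemma 3.1 gives $\beta(j)\le Lj^{-s}$. The word $0$ then has mass at least $1/4$. By (3.1), $\mathbf E|X_0|^q\le A^q(1/2+\delta)\le A^q$. If $q=\infty$, then $|X_0|\le A$. This proves the first assertion.

*Spectral densities.* The average of $|\hat w(\lambda)|^2$ over $\phi$ is

$$
\tfrac14A_n^2\big(|\hat e(\lambda-\omega)|^2+|\hat e(\lambda+\omega)|^2\big).
$$

Thus under $\mu_0$ the pattern $e$ contributes $\eta n^{-2}|\hat e|^2*|g_\ell|$ to the spectral density. By (3.3) and (3.4),

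$$
f_0=\frac{A^2}{4\pi}+\eta\sum_\ell\|g_\ell\|_1,\qquad f_1=f_0+\eta\varepsilon h=f_0+vh .
$$

Also $f_0=\mathbf EX_0^2/2\pi\le A^2/2\pi\le M/2$.

*Distance between the laws.* We have

$$
m_0:=\mu_0(\mathcal B)\le C\eta\sum_\ell\|g_\ell\|_1\ell^{-2-2s/q}\le C\ell_0^{-1-s}.
$$

Write $d\mu_1=(1+\rho)d\mu_0$. On $\mathcal B$ we have $|\rho|\le\varepsilon$. At the word $0$, by the Cauchy–Schwarz inequality,

$$
|\rho|\le4\varepsilon\int_{\mathcal B}n\,d\mu_0\le4\varepsilon\min\{\delta,(m_0\delta)^{1/2}\}.
$$

Elsewhere $\rho=0$. Hence $\int\rho^2d\mu_0\le C\varepsilon^2m_0$ and $\int n\rho^2d\mu_0\le\varepsilon^2$.

The observations are a function of the word covering time 1, the position in it, and the next $T$ words. Since $|\mu_i|\ge3/4$, normalizing the measures increases their Hellinger distance by at most a constant factor. So the squared Hellinger distance between the two laws of the observations is at most

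$$
\varepsilon^2+CT\varepsilon^2m_0\le C(c/c_1)^2,
$$

by (3.5). A small $c$ gives the third assertion. ∎

If $f_0$ and $f_1$ belong to the class under consideration, the two-point inequality gives

$$
\Delta_p\ge\tfrac14\,v\,|h|_p. \tag{3.6}
$$

**3.3.** We choose $h$. Let $N$ be a power of two between $c_0\ln T$ and $2c_0\ln T$. For small $c_0$, Bernstein's growth inequality gives $\sup_G|Q|\le T^{1/4}|Q|_\infty$ for polynomials of degree at most $2N$. Likewise a trigonometric polynomial $Q$ of degree at most $2N$ is bounded in the strip by $T^{1/4}\|Q\|_\infty$. All perturbations used below are polynomials of these kinds, on $[a,b]$ or on the circle respectively, and have size $O(N^CT^{-1/2})$. So the perturbed densities belong to $F$ or $F^{\rm per}$.

Let $x$ be the affine coordinate taking $[a,b]$ to $[-1,1]$. Fix a smooth $\chi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For a polynomial $Q$ of degree at most $2N$, let $\tilde Q$ be the even periodic function equal to $Q(x)\chi(N^2(|x|-1))$ on $[0,\pi]$. Taylor's formula and Markov's inequality (2.6) show that a shift by $N^{-2}$ increases the $L_r[-1,1]$ norm of such a polynomial by at most a constant factor. Hence

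$$
\|\tilde Q^{(j)}\|_r\le C_jN^{2j}|Q|_r,\qquad r=1,2,\quad j\ge0. \tag{3.7}
$$

Put

$$
\Phi(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2 .
$$

This is an even trigonometric polynomial of degree $N-1$. It satisfies $\Phi\ge1/2$ for $|\theta|\le1/N$ and $\Phi\le C(1+N|\theta|)^{-2}$ for $|\theta|\le\pi$.

For $F$, define $Q$ by $Q(\cos\theta)=\Phi^2(\theta)$. Then $|Q|_1\le CN^{-2}$ and $|Q|_p\ge cN^{-2/p}$. By (3.7), $h=c\tilde Q$ satisfies (3.2) with $\ell_0=N^2$. Thus (3.6) gives

$$
\Delta_p(T;F)\ge cT^{-1/2}N^{3-\sigma-2/p},\qquad 1\le p\le\infty. \tag{3.8}
$$

For $F^{\rm per}$, take $\lambda_0=(a+b)/2$ and

$$
h(\lambda)=c\,\{\Phi(\lambda-\lambda_0)+\Phi(\lambda+\lambda_0)\}. \tag{3.9}
$$

By Bernstein's inequality, (3.2) holds with $\ell_0=N$. Since $|h|_p\ge cN^{-1/p}$,

$$
\Delta_p(T;F^{\rm per})\ge cT^{-1/2}N^{(3-\sigma)/2-1/p},\qquad 1\le p\le\infty. \tag{3.10}
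$$

**3.4.** It remains to prove the lower bounds of Gaussian order. They cannot be quoted from [1], since for $q=\infty$ our class contains no non-degenerate Gaussian sequence. We use a signed form of the discrete autoregression of Jacobs and Lewis [16]. Write $\|h\|_*=\sum(1+|j|)^{s+1}|\hat h_j|$ for $h=\sum\hat h_je^{ij\lambda}$. This is a Banach algebra norm.

**Lemma 3.3.** *For large $T$ and every real even $h$ with $\hat h_0=0$ and $\|h\|_*\le T^{-1/3}$, there is a centred stationary sequence with values $\pm1$, spectral density $(1+h)/2\pi$ and $\beta(k)\le Lk^{-s}$. For two such functions $h,h_1$, the Kullback divergence between the laws of $X_1,\dots,X_T$ is at most $CT\|h-h_1\|_2^2+CT^{-1/3}$.*

*Proof.* Let $g=\ln(1+h)$, and define $\gamma(z)=\sum_{j\ge1}\gamma_jz^j$ by

$$
1-\gamma(z)=\exp\Big(-\sum_{j\ge1}\hat g_jz^j\Big).
$$

The $\gamma_j$ are real, and $|1-\gamma(e^{i\lambda})|^{-2}$ is proportional to $1+h$. Expanding the logarithm and the exponential gives

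$$
\|\gamma\|_*\le CT^{-1/3},\qquad \sum_{j\ge1}|\gamma_j-\hat h_j|\le CT^{-2/3}. \tag{3.11}
$$

Independently at each time $t$, put $X_t=(\mathrm{sign}\,\gamma_j)X_{t-j}$ with probability $|\gamma_j|$, $j\ge1$. With the remaining probability let $X_t$ be a new symmetric sign. Every chain of references ends almost surely, so this defines a centred stationary sequence. Its conditional mean given the past is $\sum\gamma_jX_{t-j}$. Hence its spectral density is proportional to $|1-\gamma|^{-2}$, and since $\mathbf EX_0^2=1$ it equals $(1+h)/2\pi$.

The total distance $S$ travelled by a chain of references has generating function $(1-\sum|\gamma_j|)/(1-\sum|\gamma_j|z^j)$. Therefore $\mathbf ES^{s+1}\le C\|\gamma\|_*$. Resampling all the choices made at times $\le0$ changes $X_t$ only if its chain reaches those times. This coupling gives

$$
\beta(k)\le\sum_{t\ge k}\mathbf P(S\ge t)\le CT^{-1/3}k^{-s}.
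$$

Finally, $\mathbf E(X_t\mid X_1,\dots,X_{t-1})$ lies in $[-\frac12,\frac12]$ and differs from $\sum_{j<t}\gamma_jX_{t-j}$ by at most $\|\gamma\|_*t^{-s-1}$. The divergence between two laws on $\{\pm1\}$ with means in $[-\frac12,\frac12]$ is at most a constant times the squared difference of the means. Let $\gamma'$ correspond to $h_1$. By the chain rule and the boundedness of the spectral density, the divergence in the lemma is at most $CT\sum(\gamma_j-\gamma_j')^2+CT^{-2/3}$. Now use (3.11). ∎

We next construct real even functions $\phi_j$, at most $CN$ in number, and disjoint intervals $E_j\subset[a,b]$ such that

$$
\int_{-\pi}^\pi\phi_j=0,\quad \|\phi_j\|_2\le C,\quad \|\phi_j\|_*\le N^C,\qquad |\phi_j|-\sum_{i\ne j}|\phi_i|\ge c|E_j|^{-1/2}\ \text{ on }E_j. \tag{3.12}
$$

Let $K$ be a large fixed number.

*For $F$*, put $\theta_j=Kj/N$, $1\le j\le N/K$, and

$$
Q_j(\cos\theta)=Nj^{-1/2}\{\Phi(\theta-\theta_j)+\Phi(\theta+\theta_j)\}.
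$$

Let $E_j$ be the set where $x=\cos\theta$ with $|\theta-\theta_j|\le1/N$. Then $|E_j|\asymp j/N^2$ and $|Q_j|_2\le C$. On $E_j$ we have $Q_j\ge Nj^{-1/2}/2$. Since $j/i\le1+|i-j|$, we also have there

$$
\sum_{i\ne j}Q_i\le CNK^{-2}\sum_{i\ne j}i^{-1/2}|i-j|^{-2}\le CK^{-2}Nj^{-1/2},
$$

with $C$ independent of $K$. Obtain $\phi_j$ from $\tilde Q_j$ by subtracting a multiple of a fixed smooth even bump supported in $(-a,a)$, so that the integral vanishes. For large $K$, (3.12) follows from these bounds and (3.7).

*For $F^{\rm per}$*, take the points $\lambda_j=a+Kj/N\le b-1/N$, $j\ge1$. Put $\Psi(\lambda)=\Phi(\lambda)\cos N\lambda$ and

$$
\phi_j=N^{1/2}\{\Psi(\lambda-\lambda_j)+\Psi(\lambda+\lambda_j)\},\qquad E_j=[\lambda_j-1/N,\lambda_j+1/N].
$$

The integral of $\Psi$ is zero because $\Phi$ has degree $N-1$. On $E_j$ we have $\Psi(\lambda-\lambda_j)\ge1/4$, while the absolute values of all the other translates sum to $O(K^{-2}+N^{-1})$. So (3.12) holds again.

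We finish by Assouad's argument. For a vector $\vartheta$ of zeros and ones put $h_\vartheta=\varepsilon T^{-1/2}\sum\vartheta_j\phi_j$. Multiply the sequences of Lemma 3.3 by $A$. They then satisfy (1.2), and their densities $f_\vartheta=A^2(1+h_\vartheta)/2\pi$ belong to the required class. For a small fixed $\varepsilon$, Pinsker's inequality shows that the laws for vectors differing in one coordinate are at total variation distance at most $1/2$.

Given an estimator $\hat f$, let $f_{\hat\vartheta}$ be a nearest member of the family in $L_p(a,b)$. When $\vartheta$ is uniformly distributed, $\mathbf P(\hat\vartheta_j\ne\vartheta_j)\ge1/4$ for every $j$. For $p<\infty$, (3.12) gives

$$
|\hat f-f_\vartheta|_p\ge\tfrac12|f_{\hat\vartheta}-f_\vartheta|_p\ge cT^{-1/2}Z^{1/p},\qquad Z=\sum_j|E_j|^{1-p/2}\mathbf 1\{\hat\vartheta_j\ne\vartheta_j\}.
$$

Put $Z_0=\sum|E_j|^{1-p/2}$. Since $Z\le Z_0$ and $\mathbf EZ\ge Z_0/4$, we have $\mathbf EZ^{1/p}\ge Z_0^{1/p}/4$. Therefore, with $\Gamma_p$ as in (2.8),

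$$
\Delta_p(T;F)\ge cT^{-1/2}\Gamma_p(N),\qquad \Delta_p(T;F^{\rm per})\ge cT^{-1/2}N^{1/2}.
$$

For $p=\infty$ the coordinate $j=1$ alone gives $\Delta_\infty(T;F)\ge cT^{-1/2}N$.

These bounds, together with (3.8), (3.10) and Sect. 2, prove Theorems 1.1 and 1.2.

## 4. Losses of polynomial order.

In Theorems 1.1 and 1.2 the loss relative to the Gaussian case is a power of $\ln T$. We give two settings in which it is a power of $T$. Here we prove lower bounds only.

Let $F_{m,p}$ be the class of periodic spectral densities with $\|f^{(m)}\|_p\le M$, where $m\ge1$ is an integer. The Gaussian rate is $T^{-m/(2m+1)}$, with a logarithmic factor when $p=\infty$ (see [1], [2]).

**Theorem 4.1.** *Let $1<\sigma<2$, $2/(2-\sigma)<p\le\infty$ and $2m\ge s$. Then $3-\sigma-2/p>1$, and*

$$
\Delta_p(T;F_{m,p})\ge c\,T^{-m/(2m+3-\sigma-2/p)} .
$$

**Theorem 4.2.** *Let $0<\sigma<1$ and $1\le p\le\infty$. Then $s(1-2/q)/(1+s)<1/2$, and*

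$$
\Delta_p(T;F)\ge c\,T^{-s(1-2/q)/(1+s)},
$$

*even if $f$ is known to be constant.*

*Proofs.* For Theorem 4.1, let $N=\ell_0$ be the largest power of two not exceeding $T^{1/(2m+3-\sigma-2/p)}$, and take $h$ from (3.9). Since $2m\ge s$, we have $\ell_0^{1+s}\le T$. Lemma 3.2 permits $v=cN^{-m+1/p}$. By Bernstein's inequality, $\|vh^{(m)}\|_p\le M$ if $c$ is small. Now (3.6) gives $\Delta_p\ge cN^{-m}$.

For Theorem 4.2, let $\mu_0$ give masses $\frac14,\frac12,\frac14$ to the one-letter words $-A,0,A$. Put $\ell=\lceil T^{1/(1+s)}\rceil$, and let $U$ be the uniform law on words of length $\ell$ with letters $\pm A\ell^{s/q}$. Define

$$
\mu_1=(1-c\ell^{-s})\mu_0+c\,\ell^{-1-s}U .
$$

For small $c$, both sequences satisfy (1.2), by (3.1) and Lemma 3.1. Both are uncorrelated, and their variances differ by at least $\frac12cA^2\ell^{-s(1-2/q)}$. The two records can be coupled so as to agree unless a long word meets $[1,T]$. That event has probability at most $c(T+\ell)\ell^{-1-s}\le1/2$. The two-point inequality completes the proof. ∎
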